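\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\mcl}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\FF}{\mathscr F}
\newcommand{\Os}{\mathcal O_*}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\dto}{\stackrel{d}{\to}}
\allowdisplaybreaks

\title{\textbf{Efficient estimation of a renormalized reaction term
for a parabolic SPDE in two space dimensions driven by white noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

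\begin{document}
\maketitle

\begin{abstract}
We study a stochastic reaction-diffusion equation on the two-dimensional torus
with known diffusivity $\nu\le1$ and space-time white noise of level $\sigma\sqrt\nu$.
The reaction term is a Wick polynomial of odd degree at least three with negative
leading coefficient, so the solution is a distribution. The initial value is a regular
perturbation of the Gaussian equilibrium. The data are averages over $M\times M$ pixels
at the times $i/N\in[0,1]$. Suppose that $R=N\wedge\nu M^2\to\infty$ and that
$R\ge\nu^{-b}$ for some $b>1/2$; both fixed and vanishing $\nu$ are allowed.
We prove local asymptotic normality. The Fisher information is asymptotically diagonal
and equals $k!\,(\sigma^2\log R/8\pi)^k/(\sigma^2\nu)$ for the coefficient of degree $k$.
An explicit estimator, which does not use the value of $\sigma$, attains the local
asymptotic minimax bound. The lower bound holds for every $b>0$.

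\begin{center}\textbf{Keywords and phrases}\end{center}
Asymptotic efficiency, dynamical $\Phi^4_2$ model, high frequency data,
local asymptotic normality, reaction term, singular SPDE, small diffusivity.
\end{abstract}

\section{Introduction}
A reaction-diffusion equation with space-time white noise is the basic continuum model
of a locally reacting medium with microscopic fluctuations. In two space dimensions its
solution is not a function, and a nonlinear reaction term must be renormalized,
see Da Prato and Debussche \cite{DPD}. The renormalized equation describes, for example,
the near-critical Ising--Kac dynamics (Mourrat and Weber \cite{MWb}).
This paper determines how accurately its reaction term can be learned from a finite
sequence of images.

For an odd integer $m\ge3$, consider the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\dd X_t=\Bigl\{\nu\Delta X_t+\sum_{k=0}^m\theta_k\,\wick{X_t^k}\Bigr\}\dd t
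+\sigma\sqrt\nu\,\dd W_t,\qquad t\in[0,1],
\end{equation}
on $(\mbb R/\mbb Z)^2$. Here $W$ is a cylindrical Brownian motion and $\wick{X^k}$ is the
$k$-th Wick power. The diffusivity $\nu\in(0,1]$ is known, while $\sigma>0$ and
$\theta=(\theta_0,\dots,\theta_m)\in\Theta=\mbb R^m\times(-\infty,0)$ are unknown.
The factor $\sqrt\nu$ keeps noise and reaction in balance as $\nu\to0$.
The case $m=3$ is the stochastic Allen--Cahn equation, or dynamical $\Phi^4_2$ model.
Since point values do not exist, we observe averages over $M\times M$ pixels at the
times $i/N$, $i=0,\dots,N$.

Gaudlitz and Rei\ss{} \cite{GR} introduced small diffusivity asymptotics. They proved
local asymptotic normality (LAN) for the intensity of a nonlinear reaction under continuous
observation, and they also treated discretized estimators. Gaudlitz \cite{G} developed a
nonparametric theory. These works need function-valued solutions, which for the Laplacian
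and white noise means one space dimension. Tonaki, Kaino and Uchida \cite{TKU} pointed out
this obstruction in two dimensions. They therefore took a $Q$-Wiener process and a linear
reaction, and obtained estimators with rate up to $\nu^{1/2}$ from grid data.
They noted that the Girsanov theorem yields no likelihood in their model, and they gave
no lower bound. We return to the equation that they set aside.

For linear equations, it follows from H\"ubner and Rozovskii \cite{HR} that dimension two is
critical for the reaction coefficient: the information grows logarithmically in the number
of observed Fourier modes. Lower bounds for linear equations under other observation schemes
are due to Altmeyer et al.\ \cite{ATW} and Pasemann and Rei\ss{} \cite{PR}; they rest on
Gaussianity. For semilinear equations, see Altmeyer et al.\ \cite{ACP}, Hildebrandt and
Trabs \cite{HT} and the recent papers \cite{COT,GCZ}, all of which concern function-valued
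solutions. The failure of the Girsanov theorem for \eqref{spde} is a classical difficulty in
stochastic quantization \cite{JLM,MR}, and Hairer et al.\ \cite{HKN} give criteria for the
singularity of fixed-time laws of singular SPDEs. We know of no earlier estimator or
statistical lower bound for the reaction term of \eqref{spde}.

Our main purpose is to obtain both, with matching constants. Put
\begin{equation}\label{rate}
R=N\wedge\nu M^2,\qquad
d_k^2=\frac{k!}{\sigma^2\nu}\Bigl(\frac{\sigma^2\log R}{8\pi}\Bigr)^k .
\end{equation}
Assume that $X_0$ is a regular perturbation of the Gaussian equilibrium, that $R\to\infty$,
and that $R\ge\nu^{-b}$ for some $b>1/2$. We show that the pixel data satisfy LAN and that
the optimal asymptotic variance for $\theta_k$ is $d_k^{-2}$. Thus the divergence that makes
renormalization necessary is also a source of information. Coefficients of higher degree are
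estimated faster, and all coefficients except $\theta_0$ can be estimated consistently
even when $\nu$ is fixed.

The proof has two main ideas. For the upper bound, the difficulty is that $\wick{X^k}$ is not a
function of the pixels. However, its conditional mean given a slightly earlier time almost
coincides with that of a Hermite polynomial of the image. Lagged instruments, a classical
device in errors-in-variables regression, therefore remove the bias.
For the lower bound, the difficulty is that the path laws are singular and the likelihood of
the data is intractable. We add to the solution an adapted correction that leaves every
observation unchanged and absorbs the part of the change of drift that is not square integrable.
This is related to the time-shifted Girsanov method of Mattingly and Suidan \cite{MS} and
Mattingly et al.\ \cite{MRS}, which proves equivalence of laws at one fixed time.
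Our correction is invisible on a whole space-time grid, and its cost is asymptotically minimal.

Section \ref{sec2} contains the main results. Section \ref{sec3} specializes them to the
Allen--Cahn equation. All proofs are in Section \ref{sec4}.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
We dilate space by $L=\nu^{-1/2}$ and work on $\Lambda=(\mbb R/L\mbb Z)^2$ from now on.
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ be the pairing and the $L^p$ norm on $\Lambda$.
Put $\mcl A=1-\Delta$, $S_t=\ee^{-t\mcl A}$ and $(S*f)_t=\int_0^tS_{t-u}f_u\dd u$.
The eigenvalues of $\mcl A$ are $\lambda_\omega=1+|\omega|^2$, $\omega\in(2\pi/L)\mbb Z^2$.
Equation \eqref{spde} becomes
\begin{equation*}
\dd X_t=(-\mcl AX_t+F_t)\dd t+\sigma\dd W_t,\qquad
F_t=\sum_{k=0}^m\vartheta_k\wick{X_t^k},\qquad\vartheta_k=\theta_k+\ind_{\{k=1\}},
\end{equation*}
where $W$ is a cylindrical Brownian motion on $L^2(\Lambda)$ over a stochastic basis
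$(\Omega,\FF,\{\FF_t\},\PP)$.

Let $\pi_j$, $j\ge-1$, be the Littlewood--Paley blocks on $\mbb R^2$, and let
$\pi_{\le J}=\sum_{j\le J}\pi_j$. The space $\mcl C^s$ consists of the $L$-periodic
distributions with $|f|_s=\sup_j2^{js}\|\pi_jf\|_\infty<\infty$.
Hermite polynomials are defined by $\sum_kt^kH_k(x;c)/k!=\ee^{tx-ct^2/2}$.

Let $Z$ be the stationary Gaussian solution of $\dd Z_t=-\mcl AZ_t\dd t+\sigma\dd W_t$.
Its covariance is
\begin{equation*}
\EE[Z_t(x)Z_s(y)]=\Gamma_{|t-s|}(x-y),\qquad
\Gamma_\rho=\frac{\sigma^2}2\int_\rho^\infty\ee^{-u}p_u\,\dd u,
\end{equation*}
where $p_u$ is the kernel of $\ee^{u\Delta}$ on $\Lambda$. For every $\kappa>0$, the Wick powers
$\wick{Z_t^k}=\lim_{\rho\downarrow0}H_k(S_\rho Z_t;\Gamma_{2\rho}(0))$ exist as limits in
probability in $\mcl C^{-\kappa}$ and have continuous paths there.
As in \cite{DPD}, the solution is $X=Z+v$, where
\begin{equation}\label{mild}
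\wick{X_t^k}=\sum_{j=0}^k\binom kj\wick{Z_t^j}\,v_t^{k-j},\qquad v_t=S_tv_0+(S*F)_t .
\end{equation}
For $\theta\in\Theta$ and $v_0\in C^2(\Lambda)$, equation \eqref{mild} has, path by path,
a unique solution $v\in C([0,1];\mcl C^{3/2})$, and this solution is adapted.
See \cite{MWa} and \cite[Section 3]{TW}; the bounds that exclude explosion are also
derived in Lemma \ref{lemV} below.

Divide $\Lambda$ into $M^2$ squares $B$ of side $\delta=L/M$, and let
$f(B)=\delta^{-2}\langle f,\ind_B\rangle$. The dilation does not change these averages.
The data are
\begin{equation*}
\mbb X_{N,M}=\{X_{i/N}(B)\}_{0\le i\le N,\ B}.
\end{equation*}
The true parameter is $(\theta^*,\sigma^*)\in\Theta\times(0,\infty)$.
We write $P_\theta$ for the law of $\mbb X_{N,M}$ under $(\theta,\sigma^*)$ and $E_\theta$ for
its expectation. Let $D=\mathrm{diag}(d_0,\dots,d_m)$, with $\sigma=\sigma^*$ in \eqref{rate}.
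Limits are taken along a sequence of triples $(\nu,N,M)$, under the following conditions.
\begin{description}
\item[{[A1]}] $X_0=Z_0+v_0$, where $v_0$ is $\FF_0$-measurable and $\EE[\|v_0\|_{C^2(\Lambda)}^q]$
is bounded along the sequence for each $q$. The law of $(Z_0,v_0)$ does not depend on $\theta$.
\item[{[B1]}] $R\to\infty$, and $R\ge\nu^{-b}$ for some fixed $b>0$.
\item[{[B2]}] $R\to\infty$, and $R\ge\nu^{-b}$ for some fixed $b>1/2$.
\end{description}
For fixed $\nu$, both [B1] and [B2] amount to $N\wedge M\to\infty$.

\subsection{Estimation of $\sigma^2$ and $\theta$ based on discrete observations}
For large $R$, set
\begin{equation*}
\tau=\frac1N\Bigl\lceil\frac{N(\log R)^3}R\Bigr\rceil,\qquad K=\frac{\log R}{\sqrt\tau},\qquad
n=\lfloor1/\tau\rfloor,\qquad s_i=i\tau .
\end{equation*}
Then $(\log R)^3\le R\tau\le2(\log R)^3$ and $K\delta\le1$, and each $s_i$ is an observation time.

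Fix a smooth radial function $\chi$ that equals $1$ on $\{|\omega|\le1\}$ and $0$ on $\{|\omega|\ge2\}$.
Let $\varsigma(\omega)=\prod_{l=1,2}\mathrm{sinc}^2(\delta\omega_l/2)$, where $\mathrm{sinc}\,x=\sin x/x$,
and let $\mcl M$ be the Fourier multiplier with symbol $\chi(\omega/K)/\varsigma(\omega)$. Define
\begin{equation*}
\mcl Ef=\sum_Bf(B)\ind_B,\qquad\mcl P=\mcl M\mcl E,\qquad Y_i=\mcl PX_{s_i}.
\end{equation*}
Thus $Y_i$ is a filtered version of the image observed at time $s_i$. The numbers
\begin{gather*}
\gamma_u=\sigma^{-2}\EE[(S_u\mcl PZ_0(x))^2]
=\frac1{2L^2}\sum_{|\omega|\le2K}\frac{\ee^{-2u\lambda_\omega}\chi(\omega/K)^2}{\varsigma(\omega)}
\sum_{\omega'\in\omega+(2\pi/\delta)\mbb Z^2}\frac{\varsigma(\omega')}{\lambda_{\omega'}},\\
\bar\gamma=\sigma^{-2}\EE\bigl[\|\mcl PZ_\tau-S_\tau\mcl PZ_0\|_2^2\bigr]
\end{gather*}
depend neither on $x$ nor on the unknown parameters. We estimate $\sigma^2$ by
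\begin{equation*}
\hat\sigma^2=\frac1{(n-1)\bar\gamma}\sum_{i=1}^{n-1}\|Y_{i+1}-S_\tau Y_i\|_2^2 .
\end{equation*}
\begin{prop}\label{propS}
Under [A1] and [B1], $R^{1-\epsilon}(\hat\sigma^2-(\sigma^*)^2)\to0$ in $L^q(\Omega)$
for all $\epsilon>0$ and $q<\infty$.
\end{prop}

Next, let
\begin{equation*}
U_i^k(\sigma^2)=\int_0^\tau S_{\tau-u}H_k(S_uY_i;\sigma^2\gamma_u)\,\dd u .
\end{equation*}
We define $\hat\theta$ as the solution of the linear system
\begin{equation}\label{est}
\sum_{i=1}^{n-1}\Bigl\langle(Y_{i-1})^j,\ Y_{i+1}-(1+\tau)S_\tau Y_i
-\sum_{k=0}^m\hat\theta_kU_i^k(\hat\sigma^2)\Bigr\rangle=0,\qquad j=0,\dots,m,
\end{equation}
and put $\hat\theta=0$ if the system is singular.

\begin{thm}\label{th1}
Assume [A1] and [B2]. Then \eqref{est} is nonsingular with probability tending to one, and
\begin{equation*}
D(\hat\theta-\theta^*)\dto N(0,I_{m+1}).
\end{equation*}
The same holds if $\sigma^*$ is replaced by $\hat\sigma$ in $D$.
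\end{thm}

\begin{rmk}
Write $N=\nu^{-\mathrm n}$ and $M^2=\nu^{-\mathrm m}$ as in \cite{TKU}, with $\nu\to0$.
Then [B2] reads $\mathrm n>1/2$ and $\mathrm m>3/2$. It imposes no relation between $N$ and $M$,
whereas the limit theorem of \cite{TKU} requires $\mathrm m>\mathrm n+2$.
The models differ, however. That paper has colored noise, Dirichlet boundary conditions and
point observations, and its results are not special cases of ours.
\end{rmk}

\subsection{Optimality}
Below, $\dd P'/\dd P$ is the density of the absolutely continuous part of $P'$.

\begin{thm}\label{th2}
Assume [A1] and [B2]. For every $h\in\mbb R^{m+1}$, under $P_{\theta^*}$,
\begin{equation*}
\log\frac{\dd P_{\theta^*+D^{-1}h}}{\dd P_{\theta^*}}
=h^\top D(\hat\theta-\theta^*)-\frac{|h|^2}2+o_P(1).
\end{equation*}
In particular, the model is LAN with rate matrix $D^{-1}$ and identity information matrix.
\end{thm}

\begin{thm}\label{th3}
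Let $\ell:\mbb R^{m+1}\to[0,\infty)$ be bounded, continuous and even, with convex sublevel sets.
Assume [A1] and [B1]. Every sequence of estimators $\tilde\theta$ based on $\mbb X_{N,M}$,
even one that uses $\sigma^*$, satisfies
\begin{equation}\label{minimax}
\sup_H\,\liminf\,\max_{h\in H}E_{\theta^*+D^{-1}h}\bigl[\ell\bigl(D(\tilde\theta-\theta^*)-h\bigr)\bigr]
\ge\int\ell\,\dd N(0,I_{m+1}),
\end{equation}
where $H$ runs over the finite subsets of $\mbb R^{m+1}$.
Under [B2], equality holds for $\tilde\theta=\hat\theta$.
\end{thm}

\begin{rmk}
\begin{enumerate}
\item[(1)] The results do not depend on the renormalization convention. Shifting the Wick constant
by a fixed amount replaces $\theta$ by $A\theta$, where $A$ is upper triangular with unit diagonal.
Since $d_k/d_l\to0$ for $k<l$, we have $DAD^{-1}\to I_{m+1}$.
\item[(2)] Condition [B2] is used only to make the bias of $\hat\theta$ negligible.
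When [B1] holds and [B2] fails, we prove the lower bound but not that it is attained.
\end{enumerate}
\end{rmk}

\begin{cor}\label{cor}
Let $\nu$, $\sigma$ and the initial condition be fixed, and assume [A1].
\begin{enumerate}
\item[(1)] The laws of $\{X_t\}_{t\in[0,1]}$ under $\theta,\theta'\in\Theta$ are equivalent if
$\theta_k=\theta_k'$ for all $k\ge1$. Otherwise they are mutually singular.
\item[(2)] If $N\wedge M\to\infty$, then $\hat\theta_1,\dots,\hat\theta_m$ are consistent.
If $N\wedge M$ stays bounded, then no coefficient has an estimator that is consistent uniformly
on compact subsets of $\Theta$.
\end{enumerate}
\end{cor}

\section{Example}\label{sec3}
For the Allen--Cahn equation ($m=3$) under [A1] and [B2], the optimal asymptotic variances are
as follows.
\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{c|cccc}\hline
&$\theta_0$&$\theta_1$&$\theta_2$&$\theta_3$\\\hline
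$d_k^{-2}$&$\sigma^2\nu$&$\dfrac{8\pi\nu}{\log R}$&$\dfrac{32\pi^2\nu}{\sigma^2(\log R)^2}$
&$\dfrac{256\pi^3\nu}{3\sigma^4(\log R)^3}$\\\hline
\end{tabular}
\end{center}
The rate $\nu^{1/2}$ is thus optimal only for the constant term, and stronger noise improves the
estimation of $\theta_2$ and $\theta_3$. Increasing $N$ beyond $\nu M^2$, or $\nu M^2$ beyond $N$,
gives no first-order gain. These statements are asymptotic on a logarithmic scale;
we have not studied finite samples.

\section{Proofs}\label{sec4}
We assume [A1] and [B1] throughout, take $R$ large, and write $(\theta,\sigma)$ for the true values.
We use the following notation.
\begin{enumerate}
\item Constants in $\lesssim$, $O$ and $o$ may depend on the parameters, on the bounds in the
assumptions and on auxiliary exponents. They are uniform in $\nu,N,M$, in time and space
variables, and in summation indices. The letter $\kappa$ denotes a small number in $(0,1/8]$.
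\item We write $A=\Os(r)$ if $\|A\|_{L^q(\Omega)}\lesssim R^\epsilon r$ for all $\epsilon>0$ and $q<\infty$.
Such bounds can be summed and multiplied.
\item For a random function $f$ on $\Lambda$, let $[f]_p=(L^{-2}\EE\|f\|_p^p)^{1/p}$.
\item $\Pi$ is the orthogonal projection onto the frequencies $|\omega|\le K$.
\item Let $c=\sigma^2\log R/(8\pi)$, so that $\sigma^2d_k^2=L^2k!\,c^k$.
Let $c_*=\Gamma_{2\tau}(0)$; Lemma \ref{lemG} gives $c_*/c\to1$. Put
\begin{equation*}
V_t=S_\tau Z_t,\qquad g_t^k=H_k(V_t;c_*),\qquad
\xi_k=\frac1{\sigma d_k}\int_0^1\langle g_t^k,\dd W_t\rangle .
\end{equation*}
\end{enumerate}
Recall that
\begin{equation}\label{herm}
H_k(x+y;c_1+c_2)=\sum_j\binom kjH_{k-j}(x;c_1)H_j(y;c_2),
\end{equation}
and that $\EE[H_j(G;\EE G^2)H_k(G';\EE G'^2)]=\ind_{\{j=k\}}k!\,(\EE GG')^k$ for centered, jointly
Gaussian $G,G'$. By hypercontractivity, all $L^q(\Omega)$ norms are equivalent on a fixed Wiener chaos.

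We also use the following facts, see \cite[Chapter 2]{BCD} for the first two.
They hold on $\mbb R^2$, so their constants do not depend on $L$.
\begin{description}
\item[(F1)] $|fg|_{-\kappa}\lesssim|f|_{-\kappa}|g|_{2\kappa}$, and $\mcl C^{2\kappa}$ is the algebra of
$2\kappa$-H\"older functions. Also $|S_tf|_{s'}\lesssim t^{-(s'-s)/2}|f|_s$ for $s'\ge s$ and $0<t\le1$.
\item[(F2)] If $f$ has spectrum in the $j$-th dyadic annulus, $j\ge0$, then
$\|S_tf\|_\infty\lesssim\ee^{-c_04^jt}\|f\|_\infty$ with $c_0>0$, and $\|\mcl Af\|_\infty\lesssim4^j\|f\|_\infty$.
Moreover $f=\nabla\cdot(\mathsf k_j*f)$ for a kernel with $\|\mathsf k_j\|_{L^1(\mbb R^2)}\lesssim2^{-j}$.
\item[(F3)] If $\|\psi\|_{L^1(\mbb R^2)}\le A$ and the measure $\nabla\psi$ has total mass at most $AK'$,
with $K'\ge1$, then $|\int_{\mbb R^2}f\psi|\lesssim A(K')^\kappa|f|_{-\kappa}$.
\end{description}
Indeed, (F2) bounds $|\int\psi\,\pi_jf|$ by a constant times $A2^{\kappa j}(1\wedge K'2^{-j})|f|_{-\kappa}$,
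and summation gives (F3). In particular, pixel averages are well defined.
Lemmas \ref{lemG}--\ref{lemP}, on $Z$, $v$ and $\mcl P$, are proved in Subsection \ref{secaux}.
They do not depend on the preceding subsections.

\subsection{Proof of Theorem \ref{th1}}
The first proposition says that all the approximations of $\wick{X^k}$ that we use are close to $g^k$.

\begin{prop}\label{propA}
Let $0\le j,k\le m$.
\begin{enumerate}
\item[(1)] $(\sigma^2d_jd_k)^{-1}\int_0^1\langle g_t^j,g_t^k\rangle\dd t\to\ind_{\{j=k\}}$ in $L^2(\Omega)$.
Consequently $\xi=(\xi_k)_k\dto N(0,I_{m+1})$.
\item[(2)] For $u,u'\in[0,\tau]$ and $|t-s_i|\le2\tau$,
$[S_{u'}H_k(S_uY_i;\sigma^2\gamma_u)-g_t^k]_2=o(c^{k/2})$.
\item[(3)] Fix $\eta\in(0,1/4]$ and let $R^{1/2+\eta}\le2^J<2R^{1/2+\eta}$. Then, with $C$ independent of $\eta$,
\begin{equation*}
\limsup\ \sup_t\ c^{-k}\,[\pi_{\le J}\wick{X_t^k}-g_t^k]_2^2\le C\eta .
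\end{equation*}
\end{enumerate}
\end{prop}

The second proposition describes the residual. Let $U_i^k=U_i^k(\sigma^2)$ and
\begin{equation*}
G_i^j=H_j(Y_{i-1};\sigma^2\gamma_0),\qquad
\varrho_i=Y_{i+1}-S_\tau Y_i-\sum_k\vartheta_kU_i^k .
\end{equation*}

\begin{prop}\label{propB}
For $0\le j\le m$ and $1\le i\le n-1$,
\begin{equation*}
\langle G_i^j,\varrho_i\rangle=\sigma\int_{s_i}^{s_{i+1}}\langle S_{s_{i+1}-t}G_i^j,\dd W_t\rangle+\mu_i+\Os(L^2\tau^2),
\end{equation*}
where $\mu_i$ is $\FF_{s_{i+1}}$-measurable, $\EE[\mu_i|\FF_{s_{i-1}}]=0$ and $\EE[\mu_i^2]=o(\tau d_j^2)$.
\end{prop}

We deduce the theorem. The $\mu_i$ with even $i$ are martingale differences, and so are those with odd $i$.
Hence $\sum_i\mu_i=o_\PP(d_j)$. The last terms add up to $\Os(L^2\tau)$. This is $o_\PP(L)$, because
[B2] makes $L\tau$ smaller than a negative power of $R$. Note that $L\lesssim d_j$.
Proposition \ref{propA}-(2) and the It\^o isometry now give
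\begin{equation}\label{score}
\sum_i\langle G_i^j,\varrho_i\rangle=\sigma^2d_j\,(\xi_j+o_\PP(1)).
\end{equation}
The intervals $[0,s_1]$ and $[s_n,1]$ are negligible here since $\tau\to0$.
Likewise, Proposition \ref{propA}-(1),(2) and the Schwarz inequality give
\begin{equation}\label{gram}
\mcl I_{jk}:=\sum_i\langle G_i^j,U_i^k\rangle=\sigma^2d_jd_k\,(\ind_{\{j=k\}}+o_\PP(1)).
\end{equation}

Lemmas \ref{lemV} and \ref{lemP} show that $\|Y_i\|_\infty=\Os(1)$, and in the same way $\gamma_u=\Os(1)$.
By Proposition \ref{propS}, $\|U_i^k(\hat\sigma^2)-U_i^k\|_\infty=\Os(\tau^2)$.
Replacing $U_i^k$ by $U_i^k(\hat\sigma^2)$ therefore changes the left sides of \eqref{score} and
\eqref{gram} by $\Os(L^2\tau)=o_\PP(L)$, so both formulas remain true. We make this replacement.

The polynomials $H_j(\cdot\,;\sigma^2\gamma_0)$ and the monomials of degree at most $m$ span the same space.
So \eqref{est} is equivalent to the system with $G_i^j$ in place of $(Y_{i-1})^j$.
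Since $U_i^1=\tau S_\tau Y_i$, this system reads
$\mcl I(\hat\theta-\theta)=(\sum_i\langle G_i^j,\varrho_i\rangle)_j$. We conclude that
\begin{equation}\label{lin}
D(\hat\theta-\theta)=\xi+o_\PP(1).
\end{equation}
The theorem follows from Proposition \ref{propA}-(1) and the consistency of $\hat\sigma$. \qed

\subsubsection{Proof of Proposition \ref{propA}}
(1) The product formula for Hermite polynomials is
$g^jg^k=\sum_rr!\binom jr\binom krc_*^rg^{j+k-2r}$. For $l\ge1$, Lemma \ref{lemG} gives
\begin{equation*}
\EE\bigl[(L^{-2}\langle g_t^l,1\rangle)^2\bigr]=l!\,L^{-2}\int_\Lambda\Gamma_{2\tau}^l\lesssim1 .
\end{equation*}
So each term with $2r<j+k$ contributes $O(c^r)=o(c^{(j+k)/2})$ in $L^2(\Omega)$ to
$L^{-2}\langle g_t^j,g_t^k\rangle$. A term with $2r=j+k$ occurs only for $j=k$, and it equals $k!\,c_*^k$.
This proves the first claim. The second is the central limit theorem for continuous martingales.

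(2) By Lemma \ref{lemP}-(1),
\begin{equation*}
S_uY_i-V_t=(S_u\Pi-S_\tau)Z_{s_i}+S_u\mcl P(1-\Pi)Z_{s_i}+(V_{s_i}-V_t)+S_u\mcl Pv_{s_i}.
\end{equation*}
Since $\#\{\omega:\lambda_\omega\le x\}\lesssim L^2x$ for $x\ge1$, the pointwise variance of the first
term is at most a constant times
\begin{equation*}
\frac1{L^2}\sum_{|\omega|\le K}\frac{(1\wedge\tau\lambda_\omega)^2}{\lambda_\omega}
+\frac1{L^2}\sum_{|\omega|>K}\frac{\ee^{-2\tau\lambda_\omega}}{\lambda_\omega}\lesssim\log(K^2\tau)=2\log\log R .
\end{equation*}
The covariance operator of $(1-\Pi)Z_{s_i}$ has norm $O(K^{-2})$, and the functional
$f\mapsto S_u\mcl Pf(x)$ has norm $O(K)$ on $L^2$ by Lemma \ref{lemP}-(2).
So the second term has variance $O(1)$. The third has variance
$2\Gamma_{2\tau}(0)-2\Gamma_{2\tau+|t-s_i|}(0)=O(1)$. For the fourth, Lemmas \ref{lemV} and \ref{lemP}
give $[S_u\mcl Pv_{s_i}]_p\lesssim1$.

It follows that $[S_uY_i-V_t]_p=o(\sqrt c)$ for every $p$, and that $\sigma^2\gamma_u/c\to1$.
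Now $H_k(x;c')=c^{k/2}H_k(x/\sqrt c;c'/c)$, so the H\"older inequality proves the claim for $u'=0$.

As $S_{u'}$ is a contraction, it remains to bound $[S_{u'}g_t^k-g_t^k]_2$. By Lemma \ref{lemG},
\begin{equation*}
[g_t^k(\cdot-y)-g_t^k]_2^2=2\,k!\,(c_*^k-\Gamma_{2\tau}(y)^k)\lesssim c^{k-1}(1+|y|^2/\tau).
\end{equation*}
Integrating the square root against $p_{u'}(y)\dd y$ yields
$[S_{u'}g_t^k-g_t^k]_2\lesssim c^{(k-1)/2}+\tau c^{k/2}$.

(3) The operator $\pi_{\le J}$ is convolution with $\varphi_J=4^J\varphi(2^J\cdot)$, where $\varphi$ is an
even Schwartz function of integral one. Apply (F3) to $\psi(y)=\varphi_J(x-y)(v_t^r(y)-v_t^r(x))$,
with $K'=2^J$ and $A\lesssim2^{-J}\|v_t^r\|_{C^1}$. With Lemmas \ref{lemG} and \ref{lemV}, this gives
\begin{equation}\label{comm}
\|\pi_{\le J}(\wick{Z_t^j}\,v_t^r)-v_t^r\,\pi_{\le J}\wick{Z_t^j}\|_\infty=\Os(2^{-J/2}).
\end{equation}
The periodizations of $\varphi_J$ and $\varphi_J*\varphi_J$ are $O(4^J(1+2^J|y|)^{-3})$.
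By Lemma \ref{lemG} and $4^{-J}\le\tau$,
\begin{equation*}
|\Gamma_0(y)-(1+2\eta)c|+|\Gamma_\tau(y)-c_*|\lesssim1+|\log(2^J|y|)| .
\end{equation*}
Hence
\begin{equation*}
\int(\varphi_J*\varphi_J)\Gamma_0^j=(1+2\eta)^jc^j+O(c^{j-1}),\qquad
\int\varphi_J\Gamma_\tau^j=c_*^j+O(c^{j-1}).
\end{equation*}
In particular $[\pi_{\le J}\wick{Z_t^j}]_4\lesssim c^{j/2}$. Since $[v_t^r]_4\lesssim1$, it follows from
\eqref{comm} that the terms with $j<k$ in \eqref{mild} contribute $o(c^{k/2})$ to
$\pi_{\le J}\wick{X_t^k}$ in the norm $[\cdot]_2$. Finally,
\begin{equation*}
\frac1{k!}[\pi_{\le J}\wick{Z_t^k}-g_t^k]_2^2
=\int(\varphi_J*\varphi_J)\Gamma_0^k-2\int\varphi_J\Gamma_\tau^k+c_*^k
=c^k\{(1+2\eta)^k-1+o(1)\}.
\end{equation*}
This completes the proof. \qed

\subsubsection{Proof of Proposition \ref{propB}}
Write $s=s_{i-1}$, $t_1=s_i$, $t_2=s_{i+1}$, $G=G_i^j$ and $\EE_s=\EE[\,\cdot\,|\FF_s]$.
The function $G$ is $\FF_s$-measurable, $\|G\|_\infty=\Os(1)$, and
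$\EE\|G\|_2^2\lesssim d_j^2$ by Proposition \ref{propA}-(2).
We reduce $\varrho_i$ to a conditionally Gaussian polynomial in Step 1, bound its conditional mean
in Step 2, and bound its conditional variance in Step 3.

\textbf{Step 1.}
For $t\in[s,t_2]$, decompose $X_t=a_t+\zeta_t+r_t$, where
\begin{equation*}
a_t=S_{t-s}X_s,\qquad\zeta_t=\sigma\int_s^tS_{t-u}\dd W_u,\qquad r_t=\int_s^tS_{t-u}F_u\dd u .
\end{equation*}
Let $\bar X_t=a_t+\zeta_t=Z_t+S_{t-s}v_s$, with Wick powers as in \eqref{mild}. Put
\begin{equation*}
\bar F_t=\sum_k\vartheta_k\wick{\bar X_t^k},\qquad\bar r_t=\int_s^tS_{t-u}\bar F_u\dd u,\qquad
\bar Y=\mcl P\bar X_{t_1}.
\end{equation*}
By (F1) and Lemma \ref{lemV}, $|r_t|_{2\kappa}=\Os(\tau^{1-3\kappa/2})$.
Since $\wick{\bar X_t^k}=\sum_l\binom kl\wick{X_t^l}(-r_t)^{k-l}$, the same bound holds for
$|F_t-\bar F_t|_{-\kappa}$. As $\kappa$ is arbitrary, we obtain
\begin{equation}\label{rbounds}
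\|r_t\|_\infty=\Os(\tau),\qquad\|r_t-\bar r_t\|_\infty=\Os(\tau^2),\qquad\|Y_i-\bar Y\|_\infty=\Os(\tau).
\end{equation}
In particular, replacing $Y_i$ by $\bar Y$ changes $U_i^k$ by $\Os(\tau^2)$ in the uniform norm.

Let $\mcl P'=\mcl P-1$ and $\mcl T[f]=\mcl P'f_{t_2}-S_\tau\mcl P'f_{t_1}$.
By Lemma \ref{lemP}-(3), $\|\mcl T[a]\|_\infty=\Os(R^{-3})$. Using $a_{t_2}=S_\tau a_{t_1}$, we find that,
up to a function of uniform norm $\Os(\tau^2)$,
\begin{equation}\label{resid}
\varrho_i=(\zeta_{t_2}-S_\tau\zeta_{t_1})+\mcl T[\zeta]+\mcl T[\bar r]+\mcl N,
\end{equation}
where
\begin{equation*}
\mcl N=\sum_k\vartheta_k\int_0^\tau S_{\tau-u}\bigl\{\wick{\bar X_{t_1+u}^k}-H_k(S_u\bar Y;\sigma^2\gamma_u)\bigr\}\dd u .
\end{equation*}
The first term of \eqref{resid}, paired with $G$, is the stochastic integral in the proposition.
We define $\mu_i$ as $\langle G,\mcl T[\zeta]+\mcl T[\bar r]+\mcl N\rangle$ minus its conditional
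expectation given $\FF_s$.

The process $\zeta$ is independent of $\FF_s$, and $Z_t=S_{t-s}Z_s+\zeta_t$. So \eqref{herm} gives, for $t>s$,
\begin{align}
\wick{\bar X_t^k}&=\sum_l\binom klH_{k-l}(a_t;\Gamma_{2(t-s)}(0))\,\zeta_t^{\diamond l},\label{exp1}\\
H_k(S_u\bar Y;\sigma^2\gamma_u)&=\sum_l\binom klH_{k-l}(S_u\mcl Pa_{t_1};c_u')\,(S_u\mcl P\zeta_{t_1})^{\diamond l}.\label{exp2}
\end{align}
Here $c_u'$ is the pointwise variance of $S_u\mcl PS_\tau Z_s$, and $\diamond l$ denotes the $l$-th Wick power
of a Gaussian field with respect to its own covariance. For $l\ge1$ these powers are centered.
The coefficients in \eqref{exp2} have uniform norm $\Os(1)$. Those in \eqref{exp1} satisfy
\begin{equation}\label{coef}
\|H_l(a_t;\Gamma_{2(t-s)}(0))\|_\infty\lesssim(t-s)^{-m\kappa}(1+|X_s|_{-\kappa})^m,\qquad l\le m,
\end{equation}
by (F1). Hence the integral of the left side of \eqref{coef} over $t\in[s,t_2]$ is $\Os(\tau)$.

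\textbf{Step 2.}
Clearly $\EE_s\mcl T[\zeta]=0$. The conditional mean of the braces in $\mcl N$ is
\begin{equation*}
H_k(S_uS_\tau X_s;\Gamma_{2(\tau+u)}(0))-H_k(S_u\mcl PS_\tau X_s;c_u').
\end{equation*}
Apply Lemma \ref{lemP}-(3) to $X_s$ and to $Z_s$. It shows that the first arguments differ by
$\Os(R^{-3})$, and so do the second arguments. Thus $\|\EE_s\mcl N\|_\infty=\Os(R^{-3})$.

For $t\in\{t_1,t_2\}$ we have
\begin{equation*}
\mcl P'\EE_s\bar r_t=\sum_k\vartheta_k\int_s^t\mcl P'S_{t-u}H_k(a_u;\Gamma_{2(u-s)}(0))\,\dd u .
\end{equation*}
If $u\le s+\tau/2$, then $t-u\ge\tau/2$. This part of the integral is $\Os(R^{-3})$ by
Lemma \ref{lemP}-(3) and \eqref{coef}. If $u>s+\tau/2$, the same lemma lets us replace $a_u$ by a function
with spectrum in $\{|\omega|\le K/m\}$, at a cost $\Os(R^{-3})$. A polynomial of degree at most $m$ in that
function has spectrum in $\{|\omega|\le K\}$, so $\mcl P'S_{t-u}$ annihilates it.
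Therefore $\|\EE_s\mcl T[\bar r]\|_\infty=\Os(R^{-3})$. Since $R^{-3}\le\tau^2$, all remainders together
contribute $\Os(L^2\tau^2)$ to $\langle G,\varrho_i\rangle$.

\textbf{Step 3.}
We have $\mcl P'=\mcl P'(1-\Pi)$, and $\mcl P'$ is bounded on $L^2$. The covariance operator of
$(1-\Pi)\zeta_t$ has norm $O(K^{-2})$. Hence
\begin{equation*}
\EE\langle G,\mcl T[\zeta]\rangle^2\lesssim K^{-2}d_j^2=\tau d_j^2/(\log R)^2 .
\end{equation*}
For $l\ge1$, the field $\zeta_t^{\diamond l}$ has covariance kernel $l!\,(\Gamma_0-\Gamma_{2(t-s)})^l$.
Its operator norm on $L^2$ is at most $l!\int_\Lambda\Gamma_0^l\lesssim1$.

The covariance kernel $\widetilde\Gamma$ of $S_u\mcl P\zeta_{t_1}$ has operator norm $O(1)$ and diagonal $O(c)$.
Let $\phi\in L^2$, and let $\phi'$ be the product of $\phi$ and $l-1$ independent copies of that field. Then
\begin{equation*}
\iint\phi(x)\phi(y)\widetilde\Gamma(x,y)^l\dd x\dd y
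=\EE\langle\phi',\widetilde\Gamma\phi'\rangle\lesssim c^{l-1}\|\phi\|_2^2 .
\end{equation*}
Insert these two bounds in \eqref{exp1} and \eqref{exp2}, and apply the Minkowski inequality to the
time integrals. The conditional standard deviation of $\langle G,\mcl T[\bar r]+\mcl N\rangle$ is then
$\|G\|_2\,\Os(\tau)=\Os(L\tau)$. Its square has expectation $o(\tau L^2)$.
Thus $\EE\mu_i^2=o(\tau d_j^2)$. \qed

\subsubsection{Proof of Proposition \ref{propS}}
In the notation of Step 1 above, let $\zeta'=\zeta_{t_2}-S_\tau\zeta_{t_1}$ and
\begin{equation*}
\Upsilon_i=\mcl P\zeta_{t_2}-S_\tau\mcl P\zeta_{t_1}
=\Pi\zeta'+\mcl P(1-\Pi)\zeta'+(\mcl PS_\tau-S_\tau\mcl P)(1-\Pi)\zeta_{t_1}.
\end{equation*}
By \eqref{rbounds} and the bound on $\mcl T[a]$, $\|Y_{i+1}-S_\tau Y_i-\Upsilon_i\|_\infty=\Os(\tau)$.
The same argument applies with $Z$ in place of $X$. Hence $\|\Upsilon_i\|_\infty=\Os(1)$ and
\begin{equation*}
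\|Y_{i+1}-S_\tau Y_i\|_2^2=\|\Upsilon_i\|_2^2+\Os(L^2\tau),\qquad
\sigma^2\bar\gamma=\EE\|\Upsilon_i\|_2^2+\Os(L^2\tau).
\end{equation*}
The three summands of $\Upsilon_i$ are independent centered Gaussian fields. Therefore
\begin{equation*}
\EE\|\Upsilon_i\|_2^2\ge\EE\|\Pi\zeta'\|_2^2\gtrsim\tau\,\#\{\omega:\lambda_\omega\le1/\tau\}\gtrsim L^2,
\end{equation*}
so that $\bar\gamma\gtrsim L^2$. The covariance operator $\Sigma$ of $\Upsilon_i$ has norm
$O(\tau+K^{-2})=O(\tau)$. Thus
$\mathrm{Var}\|\Upsilon_i\|_2^2=2\,\mathrm{tr}\,\Sigma^2\lesssim\tau\,\mathrm{tr}\,\Sigma=\Os(L^2\tau)$.
The fields $\Upsilon_i$ and $\Upsilon_{i'}$ are independent for $|i-i'|\ge2$.
By hypercontractivity, the centered average of the $\|\Upsilon_i\|_2^2$ is $\Os(L\tau)$.
Dividing by $\bar\gamma$ gives $\hat\sigma^2-\sigma^2=\Os(\tau)$. \qed

\subsection{Proofs of Theorems \ref{th2} and \ref{th3}}
We keep the process $X$ with the true parameter and realize the alternatives by a change of measure.

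\begin{prop}\label{propC}
For each $h\in\mbb R^{m+1}$ there are probability measures $\QQ_h$ on $(\Omega,\FF)$, with densities
$\mcl Z_h=\dd\QQ_h/\dd\PP$, such that:
\begin{enumerate}
\item[(1)] $\EE[\mcl Z_h^2]\le\ee^{|h|^2+1}$ and $\log\mcl Z_h=h^\top\xi-|h|^2/2+o_\PP(1)$;
\item[(2)] the total variation distance between $P_{\theta+D^{-1}h}$ and the law of $\mbb X_{N,M}$
under $\QQ_h$ tends to zero.
\end{enumerate}
\end{prop}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
By (1) and Proposition \ref{propA}-(1), the family $\{\QQ_h\}$, with $\QQ_0=\PP$, is LAN with identity
information matrix. For such a family the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} states that
\begin{equation*}
\sup_H\liminf\max_{h\in H}\EE_{\QQ_h}[\ell(\tilde h-h)]\ge\int\ell\,\dd N(0,I_{m+1})
\end{equation*}
for every sequence of random vectors $\tilde h$. Take $\tilde h=D(\tilde\theta-\theta)$.
As $\ell$ is bounded, (2) gives \eqref{minimax}. Under [B2], \eqref{lin} and Le Cam's third lemma show that
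$D(\hat\theta-\theta)-h\dto N(0,I_{m+1})$ under $\QQ_h$. By (2) the same holds under $P_{\theta+D^{-1}h}$,
which gives equality.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
Let $\mcl L_h$ be the likelihood ratio in the theorem, evaluated at the data.
By (2), $\EE|\mcl L_h-\EE[\mcl Z_h|\mbb X_{N,M}]|\to0$. The variable
$\widetilde{\mcl Z}=\exp(h^\top D(\hat\theta-\theta)-|h|^2/2)$ is a function of the data.
By (1) and \eqref{lin}, $\widetilde{\mcl Z}-\mcl Z_h\to0$ in probability. So for every $A>0$,
\begin{equation*}
\EE\bigl|\EE[\mcl Z_h|\mbb X_{N,M}]-\widetilde{\mcl Z}\wedge A\bigr|
\le\EE|\mcl Z_h-\widetilde{\mcl Z}\wedge A|\le\EE[\mcl Z_h^2]/A+o(1).
\end{equation*}
The sequence $\log\widetilde{\mcl Z}$ is tight. Letting $A\to\infty$, we obtain
$\mcl L_h-\widetilde{\mcl Z}\to0$, and then $\log\mcl L_h-\log\widetilde{\mcl Z}\to0$, in probability.
\end{proof}

\subsubsection{Construction of an unobservable correction}
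Fix $\eta\in(0,1/4]$, let $\kappa=\eta/4$, and choose $J$ as in Proposition \ref{propA}-(3).
For a measurable family $\Phi=\{\Phi_t\}_{t\in[0,1]}$ of distributions, let $\|\Phi\|=\sup_t|\Phi_t|_{-\kappa}$.
The next lemma shows that the high frequency part of a forcing term can be hidden from the data
at a small cost in $L^2$.

\begin{lem}\label{lemW}
There are linear maps $\Phi\mapsto w=\mcl G\Phi\in C([0,1];\mcl C^{2\kappa})$ and $\Phi\mapsto e$,
defined for $\|\Phi\|<\infty$, such that $w_t$ and $e_t$ depend only on $\Phi|_{[0,t]}$, and:
\begin{enumerate}
\item[(1)] $w_{i/N}(B)=0$ for all $i$ and all pixels $B$;
\item[(2)] $w=S*(\Phi-\pi_{\le J}\Phi-e)$;
\item[(3)] $\sup_t|w_t|_{2\kappa}\lesssim R^{-1/2}\|\Phi\|$ and
$(\int_0^1\|e_t\|_\infty^2\dd t)^{1/2}\lesssim R^{\kappa-\eta}\|\Phi\|$.
\end{enumerate}
\end{lem}

\begin{proof}
By linearity, let $\|\Phi\|=1$. For $j>J$ put $y_j=S*\pi_j\Phi$. By (F2),
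\begin{equation}\label{yj}
\|y_j(t)\|_\infty\lesssim2^{(\kappa-2)j},\qquad\|\partial_ty_j(t)\|_\infty\lesssim2^{\kappa j}.
\end{equation}
We construct $w_j$ with property (1) and $w_j(0)=0$, such that $w_j$ and
$e_j=\pi_j\Phi-(\partial_t+\mcl A)w_j$ satisfy
\begin{equation}\label{wj}
\sup_t|w_j(t)|_{2\kappa}\lesssim2^{(3\kappa-2)j},\qquad
\Bigl(\int_0^1\|e_j(t)\|_\infty^2\dd t\Bigr)^{1/2}\lesssim R^{1/2}2^{(\kappa-1)j}.
\end{equation}
Then $w=\sum_{j>J}w_j$ and $e=\sum_{j>J}e_j$ have all the required properties.

(i) Suppose that $R=N$. Let $\alpha_j(t)=1\wedge4^j\,\mathrm{dist}(t,N^{-1}\mbb Z)$ and $w_j=\alpha_jy_j$.
Then $w_j$ vanishes at the observation times, and $e_j=(1-\alpha_j)\pi_j\Phi-\alpha_j'y_j$.
By \eqref{yj}, $\|e_j(t)\|_\infty\lesssim2^{\kappa j}$. Moreover $e_j$ vanishes outside a set of times of
measure at most $2N4^{-j}$. This proves \eqref{wj}.

(ii) Otherwise $R=\nu M^2=\delta^{-2}$. Let $\phi_B$ be a smooth bump supported in $B$ with $\phi_B(B)=1$,
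obtained from a fixed bump by scaling and translation. Put $\mcl Bf=\sum_Bf(B)\phi_B$ and
$w_j=y_j-\mcl By_j$. All pixel averages of $w_j$ vanish. The first bound in \eqref{wj} follows from
$|\mcl Bf|_{2\kappa}\lesssim\delta^{-2\kappa}\|f\|_\infty$ and $\delta^{-1}\le2^j$.

If $f$ has spectrum in the $j$-th annulus, then (F2) and the divergence theorem give
$|f(B)|\lesssim(2^j\delta)^{-1}\|f\|_\infty$. Since $e_j=\mcl B\partial_ty_j+\mcl A\mcl By_j$, we get
\begin{equation*}
\|e_j(t)\|_\infty\lesssim(2^j\delta)^{-1}\bigl(2^{\kappa j}+\delta^{-2}2^{(\kappa-2)j}\bigr)
\lesssim R^{1/2}2^{(\kappa-1)j}.\qedhere
\end{equation*}
\end{proof}

\subsubsection{Proof of Proposition \ref{propC}}
Let $h'=D^{-1}h$. Then $|h'|\lesssim1/L$, and $\theta+h'\in\Theta$ for large $R$.

\textbf{Step 1.} We construct the shift of the noise. Take $\eta,\kappa,J$ as above and let
\begin{equation*}
T=\inf\bigl\{t\in[0,1]:\max_{k\le m}|\wick{X_t^k}|_{-\kappa}\ge R^\kappa\bigr\},\qquad\inf\emptyset=\infty .
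\end{equation*}
By Lemma \ref{lemV}, $\PP(T=\infty)\to1$. For $w\in C([0,1];\mcl C^{2\kappa})$ define
\begin{equation}\label{Phi}
\Phi_t(w)=\ind_{\{t<T\}}\Bigl\{\sum_k(\vartheta_k+h_k')\sum_{j=0}^k\binom kj\wick{X_t^j}\,w_t^{k-j}-F_t\Bigr\}.
\end{equation}
Then $\Phi_t(0)=\ind_{\{t<T\}}\sum_kh_k'\wick{X_t^k}$, so $\|\Phi(0)\|\lesssim R^\kappa/L$.
By (F1), $\Phi$ has Lipschitz constant $O(R^\kappa)$ on the unit ball. These bounds are deterministic.

By Lemma \ref{lemW}, for large $R$ the map $\mcl G\circ\Phi$ is a contraction of the unit ball.
Its fixed point $w$ is adapted, being the limit of the Picard iterates, and
\begin{equation*}
\sup_t|w_t|_{2\kappa}\lesssim R^{\kappa-1/2}/L,\qquad
\|\Phi(w)-\Phi(0)\|\lesssim R^{2\kappa-1/2}/L,\qquad\|\Phi(w)\|\lesssim R^\kappa/L .
\end{equation*}
Let $e$ be associated with $\Phi(w)$ by Lemma \ref{lemW}, and put $u=\sigma^{-1}(\pi_{\le J}\Phi(w)+e)$.
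This process is progressively measurable, and
\begin{equation}\label{wu}
w+\sigma S*u=S*\Phi(w).
\end{equation}
Since $\|\pi_{\le J}f\|_\infty\lesssim R^\kappa|f|_{-\kappa}$ and $\|f\|_2\le L\|f\|_\infty$,
\begin{equation*}
\Bigl(\int_0^1\|\sigma u_t-\pi_{\le J}\Phi_t(0)\|_2^2\dd t\Bigr)^{1/2}
\lesssim R^{3\kappa-1/2}+R^{2\kappa-\eta}\to0 .
\end{equation*}
Let $u^\circ=\sum_kh_kg^k/(\sigma d_k)$. Proposition \ref{propA}-(3) gives
\begin{equation*}
\limsup\EE\Bigl[\ind_{\{T=\infty\}}\int_0^1\|u_t-u_t^\circ\|_2^2\dd t\Bigr]\le C\eta,
\end{equation*}
with $C$ independent of $\eta$. All of this holds for each fixed $\eta$. We can therefore let $\eta$ tend to zero
along the sequence so slowly that the construction is possible, $\PP(T=\infty)\to1$, and
\begin{equation}\label{uu}
\int_0^1\|u_t-u_t^\circ\|_2^2\dd t\to0\quad\text{in probability}.
\end{equation}

\textbf{Step 2.} We define the measure. By Proposition \ref{propA}-(1),
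$\int_0^1\|u_t^\circ\|_2^2\dd t\to|h|^2$ in probability. Let
$T'=\inf\{t\le1:\int_0^t\|u_s\|_2^2\dd s\ge|h|^2+1\}$. By \eqref{uu}, the event
$\Omega_0=\{T=T'=\infty\}$ has probability tending to one. Put $\bar u_t=u_t\ind_{\{t\le T'\}}$ and
\begin{equation*}
\mcl Z_h=\exp\Bigl(\int_0^1\langle\bar u_t,\dd W_t\rangle-\frac12\int_0^1\|\bar u_t\|_2^2\dd t\Bigr).
\end{equation*}
The quadratic variation of the stochastic integral is at most $|h|^2+1$. Hence $\EE\mcl Z_h=1$ and
$\EE\mcl Z_h^2\le\ee^{|h|^2+1}$. Since $\int_0^1\langle u_t^\circ,\dd W_t\rangle=h^\top\xi$,
assertion (1) follows from \eqref{uu}. The Schwarz inequality also gives $\QQ_h(\Omega_0)\to1$.

\textbf{Step 3.} We identify the law of the data. The measure $\QQ_h$ is equivalent to $\PP$ and agrees
with it on $\FF_0$. By the Girsanov theorem, $W'=W-\int_0^\cdot\bar u_t\dd t$ is a cylindrical Brownian
motion under $\QQ_h$. Let $X'$ be the solution with parameter $\theta+h'$, noise $W'$ and the same
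$(Z_0,v_0)$. Under $\QQ_h$, its pixel data have law $P_{\theta+h'}$.

The Gaussian part of $X'$ is $Z'=Z-z$, where $z=\sigma S*\bar u$. Up to time $T'$, $z$ is given by
\eqref{wu}, and afterwards it follows the semigroup. So $z$ is continuous with values in a H\"older space
of positive order. Letting $\rho\downarrow0$ in \eqref{herm} for $S_\rho Z_t-S_\rho z_t$, we obtain
$\wick{(Z')^k}=\sum_j\binom kj\wick{Z^j}(-z)^{k-j}$ almost surely.

On $\Omega_0$, put $v'=v+S*\Phi(w)\in C([0,1];\mcl C^{3/2})$. By \eqref{wu}, $v'=v+w+z$. Hence
\begin{equation*}
\sum_j\binom kj\wick{(Z')^j}(v')^{k-j}=\sum_j\binom kj\wick{Z^j}(v+w)^{k-j}=\sum_j\binom kj\wick{X^j}\,w^{k-j}.
\end{equation*}
By \eqref{Phi}, the drift of $Z'+v'$ with parameter $\theta+h'$ is therefore $F+\Phi(w)$.
As $v_t'=S_tv_0+(S*(F+\Phi(w)))_t$, the function $v'$ solves equation \eqref{mild} for $X'$.
Uniqueness holds path by path, so $X'=Z'+v'=X+w$ on $\Omega_0$.
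By Lemma \ref{lemW}-(1), $X'$ and $X$ have the same pixel data on $\Omega_0$. This proves (2). \qed

\subsection{Proof of Corollary \ref{cor}}
For $k\ge1$ and $N\wedge M\to\infty$ we have $d_k\to\infty$, so $\hat\theta_k$ is consistent by
Theorem \ref{th1}. If $\theta_k\ne\theta_k'$, choose a subsequence along which $\hat\theta_k$ converges
almost surely under both laws. Its limit separates them. If only the constant coefficients differ,
repeat Step 3 above without stopping, with $w=0$ and $\Phi=\sigma\bar u=\theta_0'-\theta_0$.
It gives $X'=X$ under an equivalent measure. This proves (1) and the first part of (2).

Now let $N\wedge M$ be bounded, and suppose that $\tilde\theta_k$ is consistent uniformly on compact sets.
For $l\in\mbb N$, the data $\mbb X_{N,M}$ are a function of $\mbb X_{lN,lM}$. The resolution of the latter
design satisfies $\nu l\le R\lesssim l^2$. Let $l\to\infty$ so slowly that
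$d_k(\tilde\theta_k-\theta_k)\to0$ in probability uniformly on compact sets, with $d_k$ computed for the
finer design. This contradicts \eqref{minimax} with $\ell(x)=|x_k|\wedge1$. \qed

\subsection{Auxiliary results}\label{secaux}
Estimates of the kind in the next two lemmas are known, see \cite{MWa,TW}.
We include proofs because we need their precise dependence on $L$.
For $x\in\Lambda$, $|x|$ is the distance to the origin on the torus.

\begin{lem}\label{lemG}
Let $k\ge1$, $q\ge1$ and $\rho\in[0,1]$.
\begin{enumerate}
\item[(1)] $0\le\Gamma_\rho\le\Gamma_0$, $\int_\Lambda\Gamma_0^k\lesssim1$, and
$\Gamma_\rho(x)=\frac{\sigma^2}{8\pi}\log_+\frac1{\rho+|x|^2}+O(1)$.
\item[(2)] $\EE|\pi_j\wick{Z_t^k}(x)|^q\lesssim2^{\kappa qj}$ and
$\EE\sup_t|\wick{Z_t^k}|_{-\kappa}^q\lesssim L^2$. In particular $\sup_t|\wick{Z_t^k}|_{-\kappa}=\Os(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Since $L\ge1$, we have $p_u\lesssim1$ for $u\ge1$, and $p_u(x)=(4\pi u)^{-1}\ee^{-|x|^2/4u}+O(1)$ for
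$u\le1$. Integration in $u$ gives the expansion. It shows that $\Gamma_0^k$ has a bounded integral over
$\{|x|\le1\}$, and that $\Gamma_0^k\lesssim\Gamma_0$ elsewhere. Finally $\int_\Lambda\Gamma_0=\sigma^2/2$.

(2) The same bounds give $0\le\Gamma_0-\Gamma_\rho\lesssim\rho^\epsilon(1\wedge|x|)^{-2\epsilon}$ for small
$\epsilon>0$. The covariance of $\wick{Z_t^k}$ and $\wick{Z_s^k}$ is $k!\,\Gamma_{|t-s|}^k$, and the
periodized kernel of $\pi_j^2$ is $O(4^j(1+2^j|x|)^{-3})$. Hence
\begin{equation*}
\EE|\pi_j\wick{Z_t^k}(x)|^2\lesssim2^{3\epsilon j},\qquad
\EE|\pi_j(\wick{Z_t^k}-\wick{Z_s^k})(x)|^2\lesssim|t-s|^\epsilon2^{3\epsilon j}.
\end{equation*}
Hypercontractivity extends these bounds to all moments. We have the Bernstein inequality
$\|\pi_jf\|_\infty\lesssim2^{2j/q}\|\pi_jf\|_q$, uniformly in $L\ge1$. With $\epsilon=\kappa/3$ and $q$ large, it yields
\begin{equation*}
\EE|\wick{Z_t^k}|_{-\kappa}^q\lesssim L^2,\qquad
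\EE|\wick{Z_t^k}-\wick{Z_s^k}|_{-\kappa}^q\lesssim L^2|t-s|^{\epsilon q/2}.
\end{equation*}
Kolmogorov's criterion gives the bound on the supremum for large $q$, and Jensen's inequality gives it
for all $q$. By [B1], $L^{2/q}\le R^{1/(bq)}$, and $q$ is arbitrary. This proves the last claim.
\end{proof}

\begin{lem}\label{lemV}
For every $p\ge1$, $\EE\sup_t\|v_t\|_p^p\lesssim L^2$. Moreover $\sup_t\|v_t\|_{C^1}=\Os(1)$, and
$\sup_t|\wick{X_t^k}|_{-\kappa}=\Os(1)$ for $k\le m$.
\end{lem}

\begin{proof}
It suffices to treat even $p$. Let $\bar p=p+m-1$. Testing \eqref{mild} against $v^{p-1}$
(see \cite[Proposition 3.5]{TW}) gives
\begin{equation}\label{energy}
\frac1p\frac{\dd}{\dd t}\|v\|_p^p+(p-1)\int v^{p-2}|\nabla v|^2+\|v\|_p^p+|\theta_m|\int|v|^{\bar p}
=\langle F-\theta_mv^m,v^{p-1}\rangle .
\end{equation}
The right side is a fixed linear combination of terms $\langle\wick{Z^k},v^q\rangle=\sum_j\int\Xi_jv^q$,
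where $\Xi_j=\pi_j\wick{Z^k}$, $0\le k\le m$ and $p-1\le q\le\bar p-1$.
Let $\epsilon_j=\epsilon(j+2)^{-2}$ with $\epsilon>0$ small. By Young's inequality, the term $j=-1$ is at most
$\epsilon\int|v|^{\bar p}+C_\epsilon\int(1+|\Xi_{-1}|^{\bar p})$.

For $j\ge0$, let $l_j=2^{j/(p+2m)}$ and $\phi_j(x)=x^q\chi_0(x/l_j)$. Here $\chi_0$ is a smooth function with
$\ind_{[-1,1]}\le\chi_0\le\ind_{[-2,2]}$. Then
\begin{equation*}
\phi_j'(x)^2\lesssim l_j^{2q-p}x^{p-2}\le2^jx^{p-2},\qquad|x^q-\phi_j(x)|\le l_j^{-1/2}|x|^{\bar p-1/2}.
\end{equation*}
In $\int\Xi_j\phi_j(v)$ we write $\Xi_j=\nabla\cdot(\mathsf k_j*\Xi_j)$ and integrate by parts.
Young's inequality, applied to both parts of $v^q$, gives
\begin{equation*}
\Bigl|\int\Xi_jv^q\Bigr|\le\epsilon_j\int\bigl(v^{p-2}|\nabla v|^2+|v|^{\bar p}\bigr)
+\frac{C2^j}{\epsilon_j}\int|\mathsf k_j*\Xi_j|^2+\frac{C\,l_j^{-\bar p}}{\epsilon_j^{2\bar p-1}}\int|\Xi_j|^{2\bar p}.
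\end{equation*}
For small $\epsilon$, the sum of the first terms is absorbed by the left side of \eqref{energy}.
By (F2) and Lemma \ref{lemG}-(2) with $\kappa<1/(2p+4m)$, the expectations of the other terms are
summable in $j$, with sum $O(L^2)$. Integration in time and [A1] prove the first claim.

For the second claim take $\kappa=1/8$ and $p\ge8m$. Put
\begin{equation*}
A_1=1+\|v_0\|_{C^2}+\max_{k\le m}\sup_t|\wick{Z_t^k}|_{-\kappa},\quad
A_2=1+\sup_t\|v_t\|_p,\quad A_3=1+\sup_t\|v_t\|_{C^1}.
\end{equation*}
Comparing $v_t(x)$ with its mean over the ball of radius $1/(2A_3)$ gives
$1+\|v_t\|_\infty\lesssim A_2A_3^{2/p}$. By interpolation, for $r\le m$,
\begin{equation*}
|v_t^r|_{2\kappa}\lesssim(1+\|v_t\|_\infty)^mA_3^{2\kappa}\lesssim A_2^mA_3^{1/2}.
\end{equation*}
Now \eqref{mild}, (F1) and $\mcl C^{3/2}\subset C^1$ yield $A_3\lesssim A_1A_2^mA_3^{1/2}$, that is,
$A_3\lesssim A_1^2A_2^{2m}$. We have $A_1=\Os(1)$ and $\|A_2\|_{L^p(\Omega)}\lesssim L^{2/p}$.
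Since $p$ is arbitrarily large, $A_3=\Os(1)$. The last claim follows, for every $\kappa$, from
\eqref{mild}, (F1) and Lemma \ref{lemG}.
\end{proof}

\begin{lem}\label{lemP}
\begin{enumerate}
\item[(1)] $\mcl P\Pi=\Pi$.
\item[(2)] $\|\mcl Pf\|_p\lesssim\|f\|_p$ for $1\le p\le\infty$. Also $\|\mcl Pf\|_\infty\lesssim K\|f\|_2$ and
$\|\mcl Pf\|_\infty\lesssim K^\kappa|f|_{-\kappa}$.
\item[(3)] For $u\ge\tau/2$ we can write $S_uf=f'+f''$, where $f'$ has spectrum in $\{|\omega|\le K/m\}$ and
$\|f''\|_\infty\lesssim R^{-3}|f|_{-\kappa}$. In particular $\|(\mcl P-1)S_uf\|_\infty\lesssim R^{-3}|f|_{-\kappa}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $e_\omega(x)=\ee^{\mathrm i\omega\cdot x}$ with $|\omega|\le K$. The function $e_{-\omega}\mcl Ee_\omega$ is
$\delta$-periodic and has mean $\varsigma(\omega)$. So $\mcl Ee_\omega-\varsigma(\omega)e_\omega$ contains only
frequencies of modulus at least $2\pi/\delta-K>2K$. These are removed by $\mcl M$, and hence $\mcl Pe_\omega=e_\omega$.

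(2) Since $K\delta\le1$, the operator $\mcl M$ is convolution on $\mbb R^2$ with $\psi_K=K^2\psi(K\cdot)$, where
$\psi$ stays in a bounded set of Schwartz functions. As $\mcl E$ is a contraction on $L^p$, the first bound
follows. The second is then the Bernstein inequality.

For the third, extend the pixel grid to $\mbb R^2$ and write $\mcl Pf(x)=\int f\,\mcl E[\psi_K(x-\cdot)]$.
Sum the jumps of $\mcl E\phi$ across the pixel edges orthogonal to the unit vector $\mathbf e_l$.
This shows that $\partial_l\mcl E\phi$ has total mass at most
$\delta^{-1}\|\phi(\cdot+\delta\mathbf e_l)-\phi\|_{L^1}\le\|\partial_l\phi\|_{L^1}$.
So (F3) applies with $A\lesssim1$ and $K'=K$.

(3) Let $j_0$ be the largest index such that the symbol of $\pi_{\le j_0}$ is supported in
$\{|\omega|\le K/m\}$, and put $f'=\pi_{\le j_0}S_uf$. Then $2^{j_0}$ is of order $K$, and
$4^{j_0}\tau\gtrsim(\log R)^2$. By (F2),
\begin{equation*}
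\|f''\|_\infty\lesssim\sum_{j>j_0}2^{\kappa j}\ee^{-c_04^j\tau/2}|f|_{-\kappa}\lesssim R^{-3}|f|_{-\kappa}.
\end{equation*}
The last claim follows from (1) and (2).
\end{proof}

\end{document}
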